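# On Systems of Quasivariational Inclusion Problems of Type I with Conflicting Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems of quasivariational inclusions in locally convex spaces, with compact continuous constraints having nonempty convex closed values. When the order induced by a utility mapping is described by continuous scalar criteria, the quasiconvexity assumed by Lin and Tan says that no two criteria conflict along a segment. We allow conflicts, provided that they are strict trade-offs and involve at most countably many criteria for each mapping. The system then has a Pareto solution, and this solution satisfies every inclusion that can be satisfied at that point. The result contains the theorems of Lin and Tan, once a missing closedness assumption is added. It also covers countable families of continuous semistrictly quasiconvex criteria, which may have no continuous quasiconvex strictly increasing scalarization. Strictness is necessary for solvability under all such constraints and all nonnegative rescalings of the criteria. Countability cannot be omitted.

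2020 Mathematics Subject Classification: 49J53, 90C29, 91A10.

*Keywords:* Quasivariational inclusions, Pareto solutions, multicriteria games, $C$-quasiconvex multivalued mappings, semistrictly quasiconvex functions.

## 1. Introduction

A convex cone $C$ gives two ways of saying that a set $A$ is at least as good as a set $B$, namely $B\subset A+C$ and $A\subset B-C$ (see [1]). For either relation one may look for an ideal element or for a Pareto element.

Let $I$ be a nonempty index set. For $i\in I$, let $X_i,Y_i$ be real Hausdorff locally convex spaces, $D_i\subset X_i$ a nonempty convex closed set, and $C_i\subset Y_i$ a convex cone containing $0$. Put $D=\prod_i D_i$, and let
$$S_i:D\to 2^{D_i},\qquad F_i:D\times D_i\to 2^{Y_i}$$
have nonempty values. Each index is declared to be of upper or of lower type. We write $u\preceq_{i,x}z$ if
$$F_i(x,z)\subset F_i(x,u)+C_i\quad\text{(upper type)},$$
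$$F_i(x,u)\subset F_i(x,z)-C_i\quad\text{(lower type)}.$$
These relations are reflexive and transitive. They lead to two problems.

**System (I).** Find $\bar x\in D$ such that, for every $i\in I$,
$$\bar x_i\in S_i(\bar x),\qquad \bar x_i\preceq_{i,\bar x}z\ \text{ for all } z\in S_i(\bar x).$$

**System (P).** Find $\bar x\in D$ such that, for every $i\in I$,
$$\bar x_i\in S_i(\bar x),\qquad \bar x_i\preceq_{i,\bar x}z\ \text{ for all } z\in S_i(\bar x)\text{ with }z\preceq_{i,\bar x}\bar x_i .$$

For single-valued mappings and pointed cones, System (P) asks for an equilibrium in Pareto optimal replies, and not merely in weakly optimal ones.

For $I=\{1,2\}$, the four choices of types in System (I) are Systems (A)–(D) of Lin and Tan [2]. Their main result, Theorem 3.6, and its companions, Theorems 3.7–3.9, assert that these systems are solvable for continuous data and compact convex constraints. They assume that each $F_i(x,\cdot)$ is upper or lower $C_i$-quasiconvex, a multivalued form of Ferro's proper quasiconvexity [3]. This is a severe restriction: even the linear mapping $z\mapsto(z,-z)$ violates it for the cone $\mathbb R^2_+$. Their statement also needs a correction, since closedness of the values of $F_i$ must be replaced by closedness of the values of $F_i\pm C_i$ (Example 3.10).

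Later work has followed two lines. Hai and Khanh [4], Luc [5], Lin and Ansari [6] and Inoan [7] treat more general inclusions and relations under closedness assumptions. In the same spirit, the continuous inclusion property of He and Yannelis [8] requires that the possibility of improvement persist near a point. Such assumptions fail for System (P) in the simplest cases. With one index, $S(x)=D=[0,1]$, $C=\mathbb R^2_+$ and $F(x,z)=(z,(x-1)z)$, its solution set is $[0,1)$.

The second line concerns Pareto solutions; see Wang [9], Bade [10] and Hung and Tan [11], and earlier Shapley [12]. The existence theorems of this kind known to us pass to a scalar problem, usually through a strictly positive linear functional, and need that problem to retain some convexity.

The aim of this paper is to weaken the quasiconvexity in [2] without passing to a scalar problem. In terms of scalar criteria, the hypothesis of [2] forbids all conflicts between criteria. Theorem 3.4 solves System (P) when the criteria are continuous, all conflicts are strict, and only countably many criteria take part in them. The solution satisfies the inclusion of System (I) for every index for which that inclusion can be satisfied at that point, in particular for every index that meets the corrected hypotheses of [2].

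A continuous quasiconvex strictly increasing scalarization is the case of a single criterion in our theorem. The theorem also applies to linear fractional criteria, for which no such scalarization, linear or nonlinear, need exist (Example 3.8). Theorem 3.5 shows that, when nonnegative rescalings are allowed, our convexity condition is the exact one for System (P) and that of [2] is the exact one for System (I). We do not claim to contain results for discontinuous data or for diagonal notions of convexity.

Three ideas in the proof have predecessors. The successive tightening of bounds in Proposition 3.2 is in the spirit of Raiffa's bargaining procedure [13]. Stability of constrained optimal values under semistrict quasiconvexity underlies work on the topology of efficient sets [14, 15]. The separation argument in Proposition 3.3 is a standard device for quasivariational inequalities [16].

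## 2. Preliminaries and Definitions

All vector spaces are real, Hausdorff and locally convex, and "countable" includes "finite". A multivalued mapping is *closed* if its graph is closed, and *compact* if its range is relatively compact. A compact-valued mapping is *continuous* if it is upper and lower semicontinuous. For such mappings this agrees with the notion used in [2]. We write $]a,c[$ for the open segment between $a$ and $c$.

In this section $P$ is a compact Hausdorff space and $S:P\to2^X$ is continuous with nonempty convex compact values. Its graph $\Gamma$ is then compact. Further, $F:\Gamma\to2^Y$ has nonempty values, $C\subset Y$ is a convex cone containing $0$, and $\preceq_x$ is the associated relation on $S(x)$, of upper or of lower type.

**Definition 2.1.**

(i) $F$ is *upper (lower) $C$-continuous* if, for every $\gamma_0\in\Gamma$ and every neighborhood $V$ of $0$ in $Y$, all $\gamma$ near $\gamma_0$ satisfy
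$$F(\gamma)\subset F(\gamma_0)+V+C\qquad(\text{respectively, } F(\gamma_0)\subset F(\gamma)+V-C).$$

(ii) For the upper type, $F$ is *regular* if it is upper $C$-continuous and lower $(-C)$-continuous and $F+C$ has closed values. For the lower type, $F$ is *regular* if it is lower $C$-continuous and upper $(-C)$-continuous and $F-C$ has closed values.

(iii) $F$ is *naturally $C$-quasiconvex* (compare Tanaka [17]) if, for all $x\in P$, $a,c\in S(x)$ and $b\in\,]a,c[$, there is $\lambda\in[0,1]$ with
$$\lambda F(x,a)+(1-\lambda)F(x,c)\subset F(x,b)+C\quad\text{(upper type)},$$
$$F(x,b)\subset\lambda F(x,a)+(1-\lambda)F(x,c)-C\quad\text{(lower type)}.$$
It is *$C$-quasiconvex* if $\lambda$ can always be taken in $\{0,1\}$, that is, if always $b\preceq_x a$ or $b\preceq_x c$.

The last notion is the one used in [2]. Natural $C$-quasiconvexity also includes $C$-convexity, where $\lambda$ is given by $b=\lambda a+(1-\lambda)c$. The closedness required in (ii) holds whenever $C$ is closed and $F$ has compact values.

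**Definition 2.2.** Let $\Psi$ be a family of continuous real functions on $\Gamma$.

(i) A point $u\in S(x)$ is *$\Psi$-efficient* if every $z\in S(x)$ with $\psi(x,z)\le\psi(x,u)$ for all $\psi\in\Psi$ satisfies $\psi(x,z)=\psi(x,u)$ for all $\psi\in\Psi$.

(ii) $\Psi$ is a *system of criteria* for $F$ if, for every $x\in P$, every $\Psi$-efficient $u\in S(x)$ is minimal for $\preceq_x$. This means that $z\in S(x)$ and $z\preceq_x u$ imply $u\preceq_x z$.

(iii) $\Psi$ is *exact* if, for $x\in P$ and $u,z\in S(x)$, we have $u\preceq_x z$ if and only if $\psi(x,u)\le\psi(x,z)$ for all $\psi\in\Psi$.

An exact family is a system of criteria. So is a single continuous function that is strictly increasing for the relations $\preceq_x$.

**Definition 2.3.** Two members $\varphi,\psi$ of $\Psi$, possibly equal, have a *conflict* at $(x,a,b,c)$ if $a,c\in S(x)$, $b\in\,]a,c[$ and
$$\varphi(x,a)<\varphi(x,b),\qquad \psi(x,c)<\psi(x,b).$$
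The conflict is *strict* if, in addition,
$$\varphi(x,b)<\varphi(x,c),\qquad \psi(x,b)<\psi(x,a).$$

In a conflict, two criteria pull away from $b$ in opposite directions. It is strict when each of the two moves actually harms the other criterion. We shall use two immediate facts.

(F1) A conflict of a function with itself is never strict. Hence, if all conflicts are strict, every $\psi(x,\cdot)$ is quasiconvex on $S(x)$.

(F2) An exact family has a conflict at $(x,a,b,c)$ if and only if neither $b\preceq_x a$ nor $b\preceq_x c$. Hence it has no conflicts if and only if $F$ is $C$-quasiconvex.

**Proposition 2.4.** *Let $F$ be regular.*

1) *If $F$ is $C$-quasiconvex, it has an exact system of criteria without conflicts.*

2) *Let $F$ be naturally $C$-quasiconvex and let $Y$ or $\Gamma$ be metrizable. For the lower type, assume also that $F-C$ has convex values. Then $F$ has a countable exact system of criteria all of whose conflicts are strict.*

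*Proof.* Put $G=F+C$ for the upper type and $G=F-C$ for the lower type. Then $u\preceq_x z$ means $G(x,z)\subset G(x,u)$ in the first case and $G(x,u)\subset G(x,z)$ in the second.

Let $\mathcal P$ be a directed family of seminorms that defines the topology of $Y$ and is closed under multiplication by positive integers. Take it countable if $Y$ is metrizable. Given $p\in\mathcal P$, $\varepsilon>0$ and $\gamma_0\in\Gamma$, regularity yields
$$G(\gamma)\subset G(\gamma_0)+\{p<\varepsilon\},\qquad G(\gamma_0)\subset G(\gamma)+\{p<\varepsilon\}\tag{1}$$
for $\gamma$ near $\gamma_0$. So, for fixed $p$, the functions
$$\delta_{p,w}(\gamma)=\inf\{p(w-y)\mid y\in G(\gamma)\},\qquad w\in Y,$$
are equicontinuous. As $G(\gamma)$ is closed, it contains $w$ if and only if $\delta_{p,w}(\gamma)=0$ for all $p$. Therefore the functions $\delta_{p,w}$ form an exact family for the upper type, and the functions $-\delta_{p,w}$ form one for the lower type. Now 1) follows from (F2).

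To prove 2) for the upper type, let $\Psi=\{\delta_{p,w}\}$. For the lower type, consider instead the functions $\sigma_\xi(\gamma)=\sup\xi(G(\gamma))$, $\xi\in Y'$. By (1), the set where $\sigma_\xi=+\infty$ is open and closed in $\Gamma$, so it contains every fiber $\{x\}\times S(x)$ that it meets. Redefine $\sigma_\xi$ as $0$ on this set, and let $\Psi=\{\sigma_\xi\}$. This family is exact by the separation theorem, since $G$ has convex closed values. By (1), its members with $|\xi|\le p$ are equicontinuous.

In both cases, the number $\lambda$ of Definition 2.1(iii) satisfies
$$\psi(x,b)\le\lambda\psi(x,a)+(1-\lambda)\psi(x,c)\quad\text{for all }\psi\in\Psi.\tag{2}$$
Suppose that $\varphi,\psi$ have a conflict at $(x,a,b,c)$. Then (2) for $\varphi$ excludes $\lambda=1$, and (2) for $\psi$ excludes $\lambda=0$. With $0<\lambda<1$, (2) forces $\varphi(x,c)>\varphi(x,b)$ and $\psi(x,a)>\psi(x,b)$. Thus the conflict is strict.

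Finally, $\Psi$ is separable in the supremum norm. If $\Gamma$ is metrizable, the whole space of continuous functions on $\Gamma$ is separable. If $Y$ is metrizable, $\Psi$ is a countable union of uniformly bounded equicontinuous families, and the Arzelà–Ascoli theorem applies. A countable dense subfamily is still exact, and its conflicts are strict. ∎

A real function $f$ on a convex set is called *semistrictly quasiconvex* if it is quasiconvex and $f(a)<f(c)$ implies $f(b)<f(c)$ for all $b\in\,]a,c[$. Convex functions have this property, and so do quotients of a convex function by a positive affine function.

**Proposition 2.5.** *If $\psi(x,\cdot)$ is semistrictly quasiconvex on $S(x)$ for all $\psi\in\Psi$ and $x\in P$, then all conflicts of $\Psi$ are strict.*

*Proof.* Let $\varphi,\psi$ have a conflict at $(x,a,b,c)$. Quasiconvexity gives $\varphi(x,c)\ge\varphi(x,b)>\varphi(x,a)$, and semistrictness then gives $\varphi(x,b)<\varphi(x,c)$. The argument for $\psi$ is symmetric. ∎

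Besides Berge's maximum theorem, Section 3 uses the following result.

**Theorem 2.6** (Himmelberg [18]). *Let $D$ be a nonempty convex subset of a Hausdorff locally convex space. Let $N:D\to2^D$ be upper semicontinuous with nonempty convex closed values, and let $N(D)$ lie in a compact subset of $D$. Then $N$ has a fixed point.*

## 3. Main Results

In the first two propositions, $P$, $S$ and $\Gamma$ are as in Section 2, and $\Psi$ is a family of continuous real functions on $\Gamma$ all of whose conflicts are strict.

**Proposition 3.1.** *Let $n\ge0$, let $\psi_1,\dots,\psi_n,\varphi\in\Psi$, not necessarily distinct, and let $d_1,\dots,d_n:P\to\mathbb R$ be continuous. Put*
$$O(x)=\{z\in S(x)\mid\psi_j(x,z)<d_j(x),\ j=1,\dots,n\},$$
$$B(x)=\{z\in S(x)\mid\psi_j(x,z)\le d_j(x),\ j=1,\dots,n\}.$$
*If $O(x)\ne\emptyset$ for all $x\in P$, then*
$$\mu(x):=\min_{z\in B(x)}\varphi(x,z)=\inf_{z\in O(x)}\varphi(x,z),\tag{3}$$
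*and $\mu$ is continuous.*

*Proof.* Fix $x$. Let $c$ minimize $\varphi(x,\cdot)$ on the compact set $B(x)$. If $c\in O(x)$, then (3) is clear. Otherwise take $a\in O(x)$ and put
$$z_t=c+t(a-c),\qquad \tau=\max\{t\in[0,1]\mid z_t\notin O(x)\},\qquad b=z_\tau .$$
The maximum exists because $O(x)$ is open in $S(x)$, and $\tau<1$.

We claim that $\varphi(x,b)\le\varphi(x,c)$. This is trivial if $\tau=0$. If $\tau>0$, then $b\in\,]a,c[$, and some $j$ has $\psi_j(x,b)\ge d_j(x)$. Consequently
$$\psi_j(x,a)<\psi_j(x,b),\qquad\psi_j(x,c)\le\psi_j(x,b).$$
If $\varphi(x,c)<\varphi(x,b)$, then $\psi_j$ and $\varphi$ would have a conflict that is not strict. The claim follows. Since $z_t\in O(x)$ for $\tau<t\le1$, letting $t\downarrow\tau$ proves (3).

Let $r\in\mathbb R$. The set $\{\mu\le r\}$ is the projection of a closed subset of the compact space $\Gamma$, so it is closed.

If $\mu(x)<r$, then (3) gives $z\in O(x)$ with $\varphi(x,z)<r$. The finitely many inequalities $\psi_j<d_j$ and $\varphi<r$ remain true on $(U\times W)\cap\Gamma$ for some open neighborhoods $U$ of $x$ and $W$ of $z$. By lower semicontinuity, $S(x')$ meets $W$ for all $x'$ near $x$. Hence $\{\mu<r\}$ is open, and $\mu$ is continuous. ∎

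The set of efficient points need not be convex, nor have a closed graph as $x$ varies. We now select a part of it that has both properties.

**Proposition 3.2.** *Suppose that the set $\Psi_0$ of members of $\Psi$ that take part in some conflict is countable. Then there is a closed mapping $M:P\to2^X$ with nonempty convex values $M(x)\subset S(x)$ such that every $u\in M(x)$*

(i) *is $\Psi$-efficient;*

(ii) *minimizes $\psi(x,\cdot)$ over $S(x)$ for every $\psi\in\Psi\setminus\Psi_0$.*

*Proof.* Call $A\subset S(x)$ a *lower set* if $u\in A$, $z\in S(x)$ and $\psi(x,z)\le\psi(x,u)$ for all $\psi\in\Psi$ imply $z\in A$.

*Step 1: the criteria in $\Psi_0$.* If $\Psi_0=\emptyset$, put $M_0=S$. Otherwise choose a sequence $(\psi_n)$ in $\Psi_0$ in which every member occurs infinitely often, and positive numbers $\varepsilon_n\to0$. Starting from $O_0=B_0=S$, define
$$\mu_n(x)=\min_{z\in B_{n-1}(x)}\psi_n(x,z),$$
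$$O_n(x)=\{z\in O_{n-1}(x)\mid\psi_n(x,z)<\mu_n(x)+\varepsilon_n\},$$
$$B_n(x)=\{z\in B_{n-1}(x)\mid\psi_n(x,z)\le\mu_n(x)+\varepsilon_n\}.$$
Suppose that $\mu_1,\dots,\mu_{n-1}$ are continuous and that $O_{n-1}$ has nonempty values. Apply Proposition 3.1 with $\varphi=\psi_n$ and $d_j=\mu_j+\varepsilon_j$, $j<n$. It shows that $\mu_n$ is continuous and, by (3), that $O_n$ has nonempty values. Both properties therefore hold for all $n$.

It follows that each $B_n$ is a closed mapping with nonempty compact values. These values are lower sets, and they are convex by (F1). The decreasing intersection $M_0(x)=\bigcap_nB_n(x)$ has the same properties. For $u,z\in M_0(x)$ we have
$$\psi_n(x,u)\le\mu_n(x)+\varepsilon_n\le\psi_n(x,z)+\varepsilon_n .$$
Each member of $\Psi_0$ occurs infinitely often, so it is constant on $M_0(x)$.

*Step 2: the remaining criteria.* For $\psi\in\Psi\setminus\Psi_0$, let $A_\psi(x)$ be the set of minimizers of $\psi(x,\cdot)$ on $S(x)$. It is a nonempty convex compact lower set. The mapping $A_\psi$ is closed, by Proposition 3.1 with $n=0$.

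We claim that for each $u\in S(x)$ there is $u'\in A_\psi(x)$ with
$$\varphi(x,u')\le\varphi(x,u)\quad\text{for all }\varphi\in\Psi.\tag{4}$$
We may assume that $u\notin A_\psi(x)$. Move along a segment from $u$ to a point of $A_\psi(x)$, and let $u'$ be the first point of $A_\psi(x)$ that is reached. Every $b\in\,]u',u[$ satisfies $\psi(x,u')<\psi(x,b)$. Since $\psi$ takes part in no conflict, $\varphi(x,b)\le\varphi(x,u)$ for all $\varphi\in\Psi$. Letting $b\to u'$ gives (4).

*Step 3: the selection.* Put
$$M(x)=M_0(x)\cap\bigcap_{\psi\in\Psi\setminus\Psi_0}A_\psi(x).$$
Start from a point of $M_0(x)$ and apply (4) successively to finitely many $\psi$. All the sets involved are lower sets, so no step leaves a set already reached. Thus the sets have the finite intersection property, and $M(x)\neq\emptyset$ by compactness. Clearly $M$ is closed, has convex values and satisfies (ii).

Now $M(x)$ is a lower set on which every member of $\Psi$ is constant. Hence each of its points is $\Psi$-efficient. ∎

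The next proposition lets us confine all assumptions on the utility mappings to feasible points.

**Proposition 3.3.** *Let $D\subset X$ be nonempty, convex and closed, and let $S:D\to2^D$ be compact and continuous with nonempty convex closed values. Then $E=\{x\in D\mid x\in S(x)\}$ is nonempty and compact. Every closed mapping $M:E\to2^D$ with nonempty convex values $M(x)\subset S(x)$ has a fixed point.*

*Proof.* The set $E$ is nonempty by Theorem 2.6, and it is a closed subset of $\overline{S(D)}$. Hence $E$ and the graph of $M$ are compact.

Suppose that $M$ has no fixed point. For $x\in E$ choose $\ell_x\in X'$ with $\ell_x(u-x)>0$ for all $u\in M(x)$. The set
$$T_x=\{x'\in E\mid\ell_x(u-x')\le0\text{ for some }u\in M(x')\}$$
is compact and does not contain $x$. By complete regularity there is a continuous $\theta_x:D\to[0,1]$ that equals $1$ at $x$ and vanishes on $T_x$. Choose $x^1,\dots,x^m$ so that the sets $\{\theta_{x^k}>0\}$ cover $E$, and put
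$$g(x,z)=\sum_{k=1}^m\theta_{x^k}(x)\,\ell_{x^k}(z).$$
Then
$$g(x,u)>g(x,x)\quad\text{for all }x\in E,\ u\in M(x).\tag{5}$$

Let $N(x)$ be the set of maximizers of the linear function $g(x,\cdot)$ on $S(x)$. It is nonempty, convex and compact, and $N$ is upper semicontinuous by Berge's theorem. Theorem 2.6 gives a point $x\in N(x)$. This point lies in $E$ and contradicts (5). ∎

We return to the data of the introduction. Call the constraints *admissible* if each $S_i$ is compact and continuous with nonempty convex closed values. Put
$$E=\{x\in D\mid x_i\in S_i(x)\text{ for all }i\},\qquad\Gamma_i=\{(x,z)\mid x\in E,\ z\in S_i(x)\}.$$
From now on, the notions of Section 2 refer to the restriction of $F_i$ to $\Gamma_i$.

**Theorem 3.4.** *Suppose that the constraints are admissible and that each $F_i$ has a system of criteria $\Psi_i$ such that:*

1) *all conflicts of $\Psi_i$ are strict;*

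2) *at most countably many members of $\Psi_i$ take part in conflicts.*

*Then System (P) has a solution $\bar x$ with the following properties for every $i\in I$.*

(a) *$\bar x_i$ minimizes over $S_i(\bar x)$ each criterion $\psi(\bar x,\cdot)$ for which $\psi\in\Psi_i$ takes part in no conflict.*

(b) *If some $u\in S_i(\bar x)$ satisfies $u\preceq_{i,\bar x}z$ for all $z\in S_i(\bar x)$, then $\bar x_i$ does so too.*

*In particular, if every $\Psi_i$ is exact and has no conflicts, then $\bar x$ solves System (I).*

*Proof.* The product $S=\prod_iS_i$ has nonempty convex closed values. It is closed and compact, hence upper semicontinuous. It is lower semicontinuous because a basic open set restricts only finitely many factors. By Proposition 3.3, $E$ is nonempty and compact.

For each $i$, apply Proposition 3.2 to $P=E$, $S_i|_E$ and $\Psi_i$, obtaining a mapping $M_i$. The product $M=\prod_iM_i$ is closed and has nonempty convex values $M(x)\subset S(x)$. By Proposition 3.3 it has a fixed point $\bar x$.

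Each $\bar x_i$ is $\Psi_i$-efficient in $S_i(\bar x)$, so $\bar x$ solves System (P). Property (a) is Proposition 3.2(ii). In (b) we have $u\preceq_{i,\bar x}\bar x_i$. Minimality gives $\bar x_i\preceq_{i,\bar x}u$, and transitivity gives the assertion. The last statement follows from (a) and exactness. ∎

The next theorem shows in what sense condition 1) is optimal. It also shows that the passage to System (P) is forced once conflicts are allowed.

**Theorem 3.5.** *Let $(f_k)_{k\in J}$ be a countable family of continuous real functions on a nonempty convex closed set $D_1\subset X_1$. Consider all systems with $I=\{1,2\}$, $D_2=[0,1]$, admissible constraints, $C_1=\mathbb R^J_+$, $C_2=\mathbb R_+$ and*
$$F_1(x,z)=\big(w_k(x)f_k(z)\big)_{k\in J},\qquad F_2(x,v)=h(x)\,v,$$
*where $w_k:D\to[0,\infty)$ and $h:D\to\mathbb R$ are continuous.*

1) *System (P) is solvable for all these data if and only if all conflicts of $(f_k)$ on $D_1$ are strict.*

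2) *System (I) is solvable for all these data if and only if $(f_k)$ has no conflicts on $D_1$.*

*Proof.* The coordinates of $F_1$ form an exact system of criteria. At a conflict between two of them, both weights are positive. It is therefore a conflict of the unweighted functions, and it is strict if that conflict is strict. The single criterion $F_2$ has no conflicts. So Theorem 3.4 gives both "if" parts.

Conversely, let $b\in\,]a,c[$, $f_k(a)<f_k(b)$ and $f_l(c)<f_l(b)$. For $x=(x_1,y)\in D$ put
$$\alpha(y)=\max\{2y-1,0\},\qquad\beta(y)=\min\{2y,1\},$$
$$S_1(x)=\{a+t(c-a)\mid\alpha(y)\le t\le\beta(y)\},\qquad S_2(x)=[0,1].$$
These constraints are admissible. The set $S_1(x)$ contains $a$ for $y\le\frac12$ and contains $c$ for $y\ge\frac12$. It equals $\{a\}$ for $y=0$ and $\{c\}$ for $y=1$. Choose $\ell\in X_1'$ with $\ell(a)<\ell(c)$, and let $h(x)=\ell(x_1-b)$.

Any solution $(x_1,y)$ of either system must have $x_1=b$. Indeed, $x_1\in[a,c]$. If $h(x)<0$, then $y=1$, so $x_1=c$ and $h(x)>0$. If $h(x)>0$, then $y=0$, so $x_1=a$ and $h(x)<0$. Thus $h(x)=0$.

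For 2), take all weights equal to $1$. Then neither $b\preceq_{1,x}a$ nor $b\preceq_{1,x}c$. As $S_1(x)$ always contains $a$ or $c$, System (I) has no solution.

For 1), suppose that the conflict is not strict. By symmetry we may assume from the start that $f_k(c)\le f_k(b)$. Take $w_k=1$, take $w_l(x)=\alpha(y)$ if $l\ne k$, and let all other weights vanish. Then $a$ is strictly better than $b$ for $y\le\frac12$, and $c$ is strictly better than $b$ for $y>\frac12$. So System (P) has no solution. ∎

The following two consequences of Theorem 3.4 are stated directly in terms of the utility mappings.

**Corollary 3.6.** *Let the constraints be admissible and let every $F_i$ be regular. Suppose that each index satisfies one of the following conditions:*

1) *$F_i$ is $C_i$-quasiconvex;*

2) *$F_i$ is naturally $C_i$-quasiconvex, $Y_i$ or $\Gamma_i$ is metrizable, and $F_i-C_i$ has convex values if $i$ is of lower type.*

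*Then System (P) has a solution that satisfies the inclusion of System (I) for every index satisfying* 1).

*Proof.* Use Proposition 2.4 and Theorem 3.4. For an index satisfying 1), property (a) and exactness give the inclusion. ∎

For $I=\{1,2\}$ and condition 1), this is Theorems 3.6–3.9 of [2] with the corrected closedness assumption. Under the assumptions printed in [2], one can apply the corollary to the mappings $\overline{F_i\pm C_i}$ and obtain the same inclusions with closures on the right-hand sides. Neither condition requires a strictly positive functional or an interior point of the cone.

**Corollary 3.7.** *Let the constraints be admissible, $C_i=\mathbb R^{J_i}_+$ and $F_i=(f_{ik})_{k\in J_i}$. Suppose that each $f_{ik}$ is continuous on $\Gamma_i$ and that $f_{ik}(x,\cdot)$ is semistrictly quasiconvex on $S_i(x)$ for $x\in E$. Suppose also that, for each $i$, either $J_i$ is countable or $\Gamma_i$ is metrizable. Then there is $\bar x\in D$ such that every $\bar x_i$ is a Pareto minimizer of $F_i(\bar x,\cdot)$ on $S_i(\bar x)$.*

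*Proof.* The coordinates form an exact system of criteria, and their conflicts are strict by Proposition 2.5. If $\Gamma_i$ is metrizable, pass to a countable uniformly dense subfamily, which is still exact. Then apply Theorem 3.4. ∎

We close with three examples. The first shows that the criteria in Corollary 3.7 may have no continuous quasiconvex strictly increasing scalarization. Its mechanism is that of Simpson's paradox.

**Example 3.8.** On the polytope
$$Q=\{z\in\mathbb R^3\mid\tfrac13\le z_3\le\tfrac23,\ 0\le z_1\le z_3,\ 0\le z_2\le1-z_3\}$$
consider $f(z)=\big(z_1/z_3,\ z_2/(1-z_3)\big)$. Both coordinates are linear fractional, hence semistrictly quasiconvex. Suppose that $g:Q\to\mathbb R$ is continuous and quasiconvex, and that $g(z)<g(z')$ whenever $f(z')-f(z)\in\mathbb R^2_+\setminus\{0\}$.

Write $[s,t,r]=(sr,\,t(1-r),\,r)$ for $s,t\in[0,1]$ and $r\in[\frac13,\frac23]$, so that $f([s,t,r])=(s,t)$. By monotonicity and continuity, $g([s,t,r])=U(s,t)$ does not depend on $r$. The function $U$ is continuous, quasiconvex and strictly increasing in each variable. Near $s=\frac12$, its level set through $(\frac12,\frac12)$ is therefore the graph of a strictly decreasing concave function $\eta$. Take an interior point $s$ of its domain at which $\eta$ is differentiable. Then $\eta'(s)<0$.

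For small $\delta>0$, the midpoint of $[s-\delta,\eta(s-\delta),\frac13]$ and $[s+\delta,\eta(s+\delta),\frac23]$ is
$$\Big[s+\tfrac\delta3,\ \tfrac23\eta(s-\delta)+\tfrac13\eta(s+\delta),\ \tfrac12\Big].$$
Quasiconvexity of $g$ gives
$$\tfrac23\eta(s-\delta)+\tfrac13\eta(s+\delta)\le\eta\big(s+\tfrac\delta3\big).$$
Subtracting $\eta(s)$, dividing by $\delta$ and letting $\delta\downarrow0$, we get $\eta'(s)\ge0$, a contradiction.

**Example 3.9.** Condition 2) of Theorem 3.4 cannot be omitted, even for linear criteria. Take one index, an uncountable set $J$, and
$$D=[0,1]^J,\quad C=\mathbb R^J_+,\quad F(x,z)=-z,\quad S(x)=\Big\{z\in D\ \Big|\ \sum_jx_jz_j\le1\Big\}.$$
The sum is the supremum of its finite partial sums. Hence $S$ is a closed mapping of the compact set $D$ with nonempty convex values.

To see that $S$ is lower semicontinuous, let $z\in S(x)$. Every neighborhood of $z$ contains a point $z'$ that equals $\theta z$ on a finite set of coordinates and vanishes elsewhere, with $0<\theta<1$. Then $\sum_jx_jz'_j<1$, so $z'\in S(x')$ for $x'$ near $x$. Thus $S$ is admissible. The coordinates of $F$ form an exact system of criteria with strict conflicts.

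If $x\in S(x)$, then $\sum_jx_j^2\le1$, so $x_j=0$ for some $j$. Raising this coordinate to $1$ gives a strictly better point of $S(x)$. System (P) therefore has no solution.

**Example 3.10.** Closed values of $F$ cannot replace closed values of $F+C$. Take one index of upper type, $S(x)=D=[0,1]$, $C=\mathbb R^2_+$ and $H=\{(-s,1/s)\mid s>0\}$. Define, independently of $x$,
$$F(z)=H\cup\Big\{\Big(\frac{-1}{1-z},\,0\Big)\Big\}\quad(z<1),\qquad F(1)=H.$$
The values are closed. All the sets $F(z)+C$ have the same closure $\mathbb R\times[0,\infty)$, so $F$ is upper $C$-continuous and lower $(-C)$-continuous. It is $C$-quasiconvex, because $F(a)\subset F(b)+C$ for $a<b<1$.

However, the sets $F(z)+C$ increase strictly on $[0,1)$, and $F(1)+C$ is strictly smaller than all of them. So neither system has a solution. After adding a second index with a one-point set and a constant utility mapping, we obtain a counterexample to Theorem 3.6 of [2] as printed.
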